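\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{{\mathbb R}}
\renewcommand{\P}{{\mathbf P}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\1}{{\mathbf 1}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\C}{{\mathcal C}}
\newcommand{\TPR}{\mathrm{TPR}}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\ROC}{\mathrm{ROC}}
\newcommand{\pAUC}{\mathrm{pAUC}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\POOL}{\mathrm{POOL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tx}{\tilde x}

\begin{document}
\title{What Polynomial Time Can Achieve for the\\ Partial Area Under the ROC Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The partial AUC measures a scoring function over a range $[\alpha,\beta]$ of false positive rates. It is usually optimized through surrogates, and Narasimhan and Agarwal (2016) left the consistency of their surrogates open. We show that these are inconsistent. We then determine what \emph{any} polynomial-time method can achieve, assuming only that some linear scoring function has the best possible partial AUC.

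For the range $[0,1]$, we find a nearly optimal linear scoring function in polynomial time under every distribution. In doing so we learn monotone single-index models with an arbitrary unknown link, with no Lipschitz, margin or moment condition. For a general range, the same method attains an explicit functional of the optimal ROC curve, which we call the pooled value. Under the subexponential Learning With Errors assumption, no polynomial-time algorithm can guarantee more on any neighborhood of any optimal curve. In particular, $[0,1]$ is the only range on which the optimum can always be approached in polynomial time.
\end{abstract}

\section{Introduction}
A scoring function for a binary problem is commonly judged by its receiver operating characteristic (ROC) curve. In screening, biometrics and retrieval, only part of this curve is ever used. The figure of merit is then the \emph{partial AUC}, the average true positive rate over a range $[\alpha,\beta]$ of false positive rates. Narasimhan and Agarwal \cite{NA} gave support vector methods that learn linear scoring functions for this measure, and asked about their consistency. Behind their question lies a broader one: can any efficient method reach the best partial AUC?

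Without assumptions this is hopeless, because agnostic learning of halfspaces is hard \cite{Dan,Tie}. We therefore study the well-specified problem, in which some linear scoring function has the largest partial AUC among all scoring functions. We assume nothing else. The instances may be heavy-tailed, there need be no margin, and the class probability may be discontinuous. The surrogates of \cite{NA} fail in this setting even for Gaussian classes (Proposition~\ref{prop:hinge}).

Our first main result concerns the range $[0,1]$. Here the assumption says that $\P(y=1\mid x)=\sigma(w^\top x)$ for an unknown vector $w$ and an unknown nondecreasing function $\sigma$. This is the monotone single-index model. We learn it to any accuracy in polynomial time under every distribution, and return a linear scoring function that is nearly optimal on all ranges at once (Theorem~\ref{thm:full}). The sample size is polynomial in the dimension and the inverse accuracy. It does not depend on the bit length of the data.

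The main obstacle is that a few instances of large norm can dominate every linear statistic. Rescaling each instance to unit length removes their influence, but the large rescaled scores may then belong to instances whose labels say nothing. We instead rescale small \emph{batches} of instances by a common factor. Within a batch the order of the scores is preserved, so the instance with the most extreme score has an informative label.

Our second main result concerns a general range. The ends of the range correspond to two levels $a\le b$ of the class probability, and the assumption says nothing about the order of the instances above $b$ or below $a$. Our algorithm can split any group of instances whose average label lies between $a$ and $b$, unless the class probability is already nearly constant on it. All that can remain unresolved is one pool with average label at least $b$ and one with average label at most $a$. The worst choice of these pools defines the \emph{pooled value}. The algorithm attains it (Theorem~\ref{thm:upper}). Conversely, any such pools can be hidden cryptographically, so the pooled value cannot be exceeded in polynomial time (Theorem~\ref{thm:lower}). On every range other than $[0,1]$, it can be as low as the value of random guessing while the optimum is strictly larger. The partial AUC is thus harder to learn than the full AUC, whatever surrogate or method is used.

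\subsection{Related Work}
Maximizing the empirical AUC over linear functions is NP-hard \cite{ZS}. For the non-convex partial AUC objective of \cite{NA}, later work finds near-critical points \cite{YLY}. The consistency results for AUC surrogates in \cite{GZ,Aga} concern minimization over all measurable functions. Over linear functions, convex potentials can fail even under random label noise \cite{LS10}.

Estimating a monotone single-index model by maximizing rank correlation goes back to Han \cite{Han}. Efficient methods are known for Gaussian instances \cite{Bri}, and for bounded instances and weights with a Lipschitz link \cite{Kal,KS,KKKS,HTY}. Without a margin, they are known for halfspaces with random classification noise \cite{BFKV}, where the link has a single step. Under Massart noise one can reach an error equal to the noise bound \cite{DGT,CKMY,DKT}. To our knowledge, no polynomial-time algorithm was known for arbitrary links and arbitrary distributions. For comparison, a recent fully agnostic learner for halfspaces on the $d$-dimensional Boolean cube takes time $2^{O(d/\log\log d)}$ \cite{EH}.

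We borrow three techniques. The use of the Forster transform against label noise is due to \cite{DKT}. Boosting by splitting and merging cells is from \cite{MM,Kal}, and also appears in AUC boosting \cite{LS07} and multicalibration \cite{HKRR}. Our lower bound follows those for Massart noise \cite{NT,DKMR}, which mix periodic signals of slightly different periods, and it uses the passage from lattice samples to Gaussian ones in \cite{GVV,DKMR}. The new ingredients are the batch argument, the pooled value, and hard instances whose optimal ROC curve approximates any prescribed one.

\subsection{Paper Organization}
Section~\ref{sec:prelim} sets up the problem, and Section~\ref{sec:hinge} treats the existing surrogates. Section~\ref{sec:alg} gives our algorithm. We apply it to the range $[0,1]$ in Section~\ref{sec:full} and to general ranges in Section~\ref{sec:general}. Section~\ref{sec:lower} gives the matching lower bound.

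\section{Preliminaries and Background}\label{sec:prelim}
\subsection{Problem Setting}
The learner draws positive and negative instances from distributions $\D_+$ and $\D_-$ on $\R^d$. Let $\D$ be the law of $(x,y)$, where $y$ is a fair bit and $x$ is drawn from $\D_+$ if $y=1$ and from $\D_-$ if $y=0$. Write $\eta(x)=\E[y\mid x]$. Let $Q$ be the law of $\eta(x)$, which has mean $1/2$.

\textbf{Partial AUC.} A \emph{test} is a function $\varphi:\R^d\to[0,1]$. Its true and false positive rates are $\TPR(\varphi)=\E_{\D_+}[\varphi]$ and $\FPR(\varphi)=\E_{\D_-}[\varphi]$. For every $c$,
\begin{equation}\label{eq:np}
(1-c)\,\TPR(\varphi)-c\,\FPR(\varphi)=2\,\E[(y-c)\varphi(x)]=2\,\E[(\eta-c)\varphi].
\end{equation}
The \emph{threshold tests} of a scoring function $f$ are $\1(f>t)+s\1(f=t)$, for $t\in[-\infty,\infty]$ and $s\in[0,1]$. Their pairs $(\FPR,\TPR)$ form a compact monotone curve from $(0,0)$ to $(1,1)$. Let $\ROC_f(u)$ be the largest TPR on this curve at FPR $u$. For $0\le\alpha<\beta\le1$, set
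\[
\pAUC_f(\alpha,\beta)=\frac1{\beta-\alpha}\int_\alpha^\beta\ROC_f(u)\,du .
\]
This is the definition in \cite{NA}, with ties broken at random.

\textbf{The optimal curve.} By the Neyman--Pearson lemma, $\ROC_f\le\ROC_\eta$ for all $f$. The curve $\ROC_\eta$ is concave and continuous, and depends only on $Q$. We denote it by $R_Q$, and its average over $[\alpha,\beta]$ by $\OPT(Q)$. The problem is \emph{well specified on $[\alpha,\beta]$} if some $f(x)=w^\top x$ has $\pAUC_f(\alpha,\beta)=\OPT(Q)$.

\textbf{From false positive rates to levels.} Let $u(c)=\D_-(\eta>c)$. The \emph{levels} of the range $[\alpha,\beta]$ are
\begin{equation}\label{eq:levels}
a=\inf\{c\in(0,1):u(c)\le\beta\},\qquad b=\sup\{c\in(0,1):u(c)\ge\alpha\},
\end{equation}
where $\sup\emptyset=0$. They are determined by $Q$ and the range, and satisfy $a\le b$ and $a<1$. The range $[0,1]$ has levels $0$ and $1$.

Write $[t]_a^b=\min\{b,\max\{a,t\}\}$. A distribution on $\R^d\times[0,1]$ with regression function $\eta$ is \emph{$[a,b]$-monotone} if there is a vector $w$ such that, for all $x,x'$ in some set of probability one,
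\begin{equation}\label{eq:mono}
w^\top x\le w^\top x'\quad\Longrightarrow\quad[\eta(x)]_a^b\le[\eta(x')]_a^b .
\end{equation}
This property is preserved when $x$ is conditioned to lie in a set. The $[0,1]$-monotone distributions are the monotone single-index models.

\begin{prop}\label{prop:mono}
If the problem is well specified on $[\alpha,\beta]$, then $\D$ is $[a,b]$-monotone for the levels in \eqref{eq:levels}.
\end{prop}
\begin{proof}
Let $f(x)=w^\top x$ be optimal. Then $\ROC_f=R_Q$ almost everywhere on $[\alpha,\beta]$. By compactness and continuity, the curve of $f$ contains $(u,R_Q(u))$ for every $u\in[\alpha,\beta]$.

Let $c\in(a,b)$ not be an atom of $Q$. Since $u(c)\in[\alpha,\beta]$, some threshold test $\varphi$ of $f$ has the same two rates as $\1(\eta>c)$. By \eqref{eq:np}, $\E[(\eta-c)(\1(\eta>c)-\varphi)]=0$. The integrand is nonnegative, so $\1(\eta>c)=\varphi$ almost surely, and $\varphi$ is a nondecreasing function of $w^\top x$. Applying this to a countable dense set of such $c$ gives \eqref{eq:mono}.
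\end{proof}

\textbf{Computational model.} In statements about time, instances have rational coordinates. Time bounds carry an implicit factor polynomial in the bit length of the instances read. Sample bounds carry no such factor. A learner must return a function that can be evaluated in polynomial time.

\subsection{Background on the Forster Transform}
We use the following result of Diakonikolas, Tzamos and Kane \cite{DTK}, in the form given in \cite[Theorem 8]{APS}.

\begin{theorem}[\cite{DTK}]\label{thm:forster}
Given a finite multiset $Z\subset\R^n\setminus\{0\}$, a randomized polynomial-time algorithm finds, with high probability, a subspace $V$ of some dimension $k\ge1$ and an invertible linear map $A:V\to V$ such that $|Z\cap V|\ge(k/n)|Z|$ and
\[
\frac1{|Z\cap V|}\sum_{z\in Z\cap V}\frac{(e^\top Az)^2}{\|Az\|^2}\ge\frac1{2k}\qquad\text{for every unit vector }e\in V .
\]
\end{theorem}

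\section{Candidate Surrogates Are Inconsistent}\label{sec:hinge}
The hinge surrogate of \cite{NA} averages $(1-w^\top x^++w^\top x^-)_+$ over all training positives and over the training negatives that $w$ ranks in the range $[\alpha,\beta]$. Their tight structural surrogate is a maximum over orderings of the positives and the top $\beta$ fraction of the negatives. Both can collapse to $w=0$, as was observed for related objectives in \cite{AMSP}.

\begin{prop}\label{prop:hinge}
Let $\alpha+\beta<1$, and let $\lambda>0$ be the average of $\Phi^{-1}(1-u)$ over $u\in[\alpha,\beta]$, where $\Phi$ is the standard normal distribution function. Let $\D_-=N(0,I)$ and $\D_+=N(v,I)$ with $0<\|v\|<\lambda$. Then $v^\top x$ is optimal on every range. However, with probability tending to one as both samples grow, $w=0$ is the unique minimizer of each surrogate, with or without a norm penalty.
\end{prop}
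\begin{proof}
The likelihood ratio increases with $v^\top x$, which gives the first claim. Let $B(w)$ be the average score of the training negatives in the range, and $\bar x^+$ the mean of the training positives. Both surrogates equal $1$ at $w=0$ and exceed $1$ whenever $B(w)>w^\top\bar x^+$. For the hinge surrogate this is Jensen's inequality. For the structural surrogate, take the ordering that puts every positive below the top $\beta$ fraction of the negatives. The empirical measures converge in Wasserstein distance, so $B(w)\to\lambda$ and $w^\top\bar x^+\to w^\top v\le\|v\|$ uniformly over unit vectors $w$. Both quantities are positively homogeneous in $w$.
\end{proof}

\section{A Partitioning Algorithm}\label{sec:alg}
In this section, $\D$ is any distribution on $\R^d\times[0,1]$ and $\delta,\tau\in(0,1/2)$. For a set $C\subseteq\R^d$ of positive mass $\D(C)$, let $\mu_C=\E[y\mid x\in C]$. Given levels $a\le b$, call $C$ \emph{impure} if
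\[
a+\delta\le\mu_C\le b-\delta\qquad\text{and}\qquad\E\big[\,|\eta-\mu_C|\bigm|x\in C\big]\ge4\delta .
\]
We build a partition of $\R^d$ whose impure cells have little mass. The algorithm is not told $a$ or $b$.

\subsection{Splitting an Impure Cell}
Put $\tx=(x,1)$ and
\[
n=d+1,\qquad m=\Big\lceil\frac{\ln(64n)}{\delta}\Big\rceil,\qquad L=32n,\qquad\gamma=\frac{\delta}{2^{15}n^3m^2}.
\]
A \emph{batch} consists of $m$ independent instances $x_1,\dots,x_m$ from the cell. Its \emph{summary} is $z=\sum_i\xi_i\tx_i$, where the $\xi_i$ are independent and uniform on $\{1,\dots,L\}$. The last coordinate of $z$ is positive, so $z\ne0$. Given $V$ and $A$, define for $j\in\{1,\dots,n\}$ and $r\in(0,\infty]$
\[
\phi_{j,r}(x)=\frac{(A\tx)_j}{\max\{\|A\tx\|,r\}}\quad\text{if }\tx\in V,\qquad\phi_{j,r}(x)=0\quad\text{otherwise}.
\]

\begin{algorithm}[ht]
\caption{Split a Cell}\label{alg:split}
\begin{algorithmic}[1]
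\STATE Draw $O(n^4+n^2\log(1/\tau))$ independent summaries. Apply Theorem~\ref{thm:forster} to them to obtain $V$ and $A$.
\STATE From $O(\log(1/\tau)/\gamma)$ fresh batches, form the radii $r=\max_{2\le i\le m}\|A\tx_i\|$. Set $r=\infty$ if one of these $\tx_i$ lies outside $V$.
\STATE Let $h=1/\lceil1/(4\gamma)\rceil$. List the sets $\{\phi_{j,r}\ge s\}$, for all $j$, all these radii, and all multiples $s$ of $h$ in $(-1,1]$.
\STATE On fresh examples, estimate $\Cov(y,\1_S(x))$ to within $\gamma/2$ for each listed set $S$.
\STATE \textbf{Output:} the set whose estimate has the largest absolute value.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:split}
Let $\D$ be $[a,b]$-monotone and let $C$ be impure. Given examples conditioned on $x\in C$, Algorithm~\ref{alg:split} uses $\poly(d,1/\delta,\log(1/\tau))$ examples and time. With probability at least $1-\tau$, it returns a set $S$ with $|\Cov(y,\1_S(x)\mid x\in C)|\ge\gamma$.
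\end{theorem}
\begin{proof}
All probabilities are conditional on $x\in C$. Write $c=\mu_C$. We have $\E(\eta-c)_+=\E(c-\eta)_+\ge2\delta$, so each of the events $\eta\ge c+\delta$ and $\eta\le c-\delta$ has probability at least $\delta$. Call a batch \emph{mixed} if it contains an instance of each kind. A batch fails to be mixed with probability at most $2(1-\delta)^m\le1/(32n)$.

\emph{Step 1: the extreme instance of a mixed batch is informative.} By \eqref{eq:mono}, instances with $\eta>c$ score higher under $w$ than instances with $\eta\le c$. Hence there is a $\theta\in\R$ such that $\ell(x)=w^\top x-\theta$ satisfies
\begin{equation}\label{eq:sign}
(\eta(x)-c)\,\ell(x)\ge0\quad\text{almost surely}.
\end{equation}
In a mixed batch $\ell$ is not constant, so $\max_i|\ell(x_i)|>0$. Let $x_*$ attain this maximum. If $\ell(x_*)>0$, then $x_*$ has the highest score in the batch, and \eqref{eq:mono} gives $\eta(x_*)\ge c+\delta$. If $\ell(x_*)<0$, it has the lowest score, and $\eta(x_*)\le c-\delta$. Together with \eqref{eq:sign}, this shows that mixed batches satisfy
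\begin{equation}\label{eq:batch}
\sum_{i=1}^m(\eta(x_i)-c)\,\ell(x_i)\ge\delta\max_i|\ell(x_i)|>0 .
\end{equation}

\emph{Step 2: the extreme score is often large.} For a unit vector $e\in V$, let
\[
F_e=\big\{z\in V:\ |e^\top Az|\ge\|Az\|/(2\sqrt n)\big\}.
\]
The terms averaged in Theorem~\ref{thm:forster} lie in $[0,1]$, so at least a $1/(4k)$ fraction of them are at least $1/(4k)$. Thus $F_e$ contains at least a $1/(4n)$ fraction of the summaries drawn in line 1. Whatever $V$, $A$ and $e$ are, $F_e$ is defined by two quadratic inequalities in $z$. Such sets have VC dimension $O(n^2)$. So, with probability $1-\tau/3$, a fresh summary lies in $F_e$ with probability at least $1/(8n)$, for every $e$. Fix $V$ and $A$ with this property.

Since $A$ is invertible, there are $\lambda\ge0$ and a unit vector $e\in V$ with $(w,-\theta)^\top z=\lambda\,e^\top Az$ for all $z\in V$. Draw a fresh batch with summary $z$. Let $I$ be the event that all the $\tx_i$ lie in $V$, and on $I$ put $H=\max_i\|A\tx_i\|$.

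Condition on the batch. If some $\tx_i\notin V$, then given the other coefficients, at most one value of $\xi_i$ puts $z$ in $V$. If $I$ holds and $i$ attains $H$, then at most one value of $\xi_i$ gives $\|Az\|<H/2$. Therefore, with probability at least
\[
\frac1{8n}-\frac1L-\frac1{32n}=\frac1{16n},
\]
the batch is mixed, $I$ holds, $z\in F_e$ and $\|Az\|\ge H/2$. In particular \eqref{eq:batch} forces $\lambda>0$, and we rescale $(w,\theta)$ so that $\lambda=1$. On the event just described,
\[
\max_i|\ell(x_i)|\ge\frac{|e^\top Az|}{mL}\ge\frac{H}{128\,n^{3/2}m}.
\]

\emph{Step 3: from batches to single instances.} Using \eqref{eq:batch} on this event and \eqref{eq:sign} elsewhere,
\[
\E\Big[\frac{\1_I}{H}\sum_{i=1}^m(\eta(x_i)-c)\,e^\top A\tx_i\Big]\ge\frac{\delta}{2^{11}n^{5/2}m}.
\]
By symmetry, the left side equals $m\sum_je_j\,\E_r[\Cov(y,\phi_{j,r}(x))]$, where $r$ is drawn as in line 2. Since $\|e\|_1\le\sqrt n$, some $j$ has $\E_r|\Cov(y,\phi_{j,r})|\ge16\gamma$. These covariances have absolute value at most $1$, so $|\Cov(y,\phi_{j,r})|\ge8\gamma$ with probability at least $8\gamma$ over $r$. Line 2 finds such a radius with probability $1-\tau/3$.

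Rounding $\phi_{j,r}$ down to a multiple of $h$ changes its covariance with $y$ by at most $4\gamma$. The rounded function is $-1+h\sum_s\1(\phi_{j,r}\ge s)$, where the sum has $2/h$ terms. So some listed set has covariance at least $2\gamma$ in absolute value. The estimates in line 4 are accurate with probability $1-\tau/3$, and then the output has covariance at least $\gamma$ in absolute value.
\end{proof}

\subsection{Splitting and Merging}
For a finite partition $\C$, let $\mu_\C(x)=\mu_C$ for $x\in C\in\C$. Define its \emph{energy} as $\mathcal E(\C)=\E[\mu_\C^2]\in[0,1]$. Put $\kappa=\delta\gamma^2$, $\rho=1/\lceil8/\sqrt\kappa\rceil$ and $K=1+1/\rho$.

\begin{algorithm}[ht]
\caption{Split and Merge}\label{alg:main}
\begin{algorithmic}[1]
\STATE Start with $\C=\{\R^d\}$. Repeat lines 2--4 at most $\lceil4/\kappa\rceil+1$ times, with fresh examples in each line.
\STATE Draw a sample, and split each cell that receives enough examples using Algorithm~\ref{alg:split}. Call the result $\C'$.
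\STATE Estimate $\mathcal E(\C')-\mathcal E(\C)$ to within $\kappa/8$. If the estimate is below $\kappa/2$, \textbf{output} $\C$ and the function $p$ that gives each cell of $\C$ its empirical mean label.
\STATE Round the empirical mean label of each cell of $\C'$ to a multiple of $\rho$. Merge cells with equal values to obtain the new $\C$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:partition}
Algorithm~\ref{alg:main} uses $\poly(d,1/\delta,\log(1/\tau))$ examples and time. If $\D$ is $[a,b]$-monotone, then with probability at least $1-\tau$ its output satisfies $\E|p-\mu_\C|\le\delta$, and the impure cells of $\C$ have total mass at most $2\delta$.
\end{theorem}
\begin{proof}
The partition $\C$ always has at most $K$ cells. The cell of an instance is found by evaluating one set per round. By Hoeffding's inequality, Theorem~\ref{thm:split} and a union bound, polynomially many examples ensure the following in all rounds, with probability $1-\tau$. The estimate in line 3 is accurate. Empirical cell means are within $\rho$ of the true means in $L^2(\D)$. Every impure cell of mass at least $\delta/K$ is split by a set whose conditional covariance with $y$ is at least $\gamma$ in absolute value.

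Let $p'$ be the function of rounded means in line 4. Merging lowers the energy by
\[
\E\big(\mu_{\C'}-\E[\mu_{\C'}\mid p']\big)^2\le\E(\mu_{\C'}-p')^2\le4\rho^2\le\kappa/8 .
\]
A round that does not stop therefore raises the energy by at least $\kappa/2-\kappa/8-\kappa/8=\kappa/4$. So the algorithm stops within the allowed number of rounds.

Splitting a cell $C$ by $S$ raises the energy by at least $\D(C)\Cov(y,\1_S\mid x\in C)^2$. In the last round the total gain is below $\kappa=\delta\gamma^2$. Hence the impure cells of mass at least $\delta/K$ have total mass at most $\delta$. The lighter cells also have total mass at most $\delta$. Finally, $\E|p-\mu_\C|\le\rho\le\delta$.
\end{proof}

A halfspace with Massart noise at most $\nu<1/2$ is $[\nu,1-\nu]$-monotone, and every cell with mean in $[\nu+4\delta,1-\nu-4\delta]$ is then impure. So thresholding $p$ at $1/2$ gives error $\nu+O(\delta)$, which recovers the guarantee of \cite{DGT,DKT}.

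\section{Learning for the Range $[0,1]$}\label{sec:full}
\begin{theorem}\label{thm:full}
Each of the following can be done with probability $1-\tau$, using $\poly(d,1/\epsilon,\log(1/\tau))$ examples and time.
\begin{enumerate}
\item[(i)] Given any distribution on $\R^d\times[0,1]$ with $\E[y\mid x]=\sigma(w^\top x)$, where $\sigma$ is nondecreasing, find a function $p$ with $\E|p(x)-\sigma(w^\top x)|\le\epsilon$.
\item[(ii)] Given any problem that is well specified on $[0,1]$, find a linear function $f$ such that, for all $\alpha<\beta$,
\[
\pAUC_f(\alpha,\beta)\ge\pAUC_\eta(\alpha,\beta)-\frac{\epsilon}{\beta-\alpha}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Apply Theorem~\ref{thm:partition} with $[a,b]=[0,1]$ and $\delta=\epsilon/7$. A cell with $\mu_C<\delta$ or $\mu_C>1-\delta$ has $\E[|\eta-\mu_C|\mid x\in C]\le2\delta$. So this conditional deviation is at most $4\delta$ on every cell that is not impure. Hence $\E|\eta-\mu_\C|\le6\delta$ and $\E|\eta-p|\le7\delta$.

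(ii) By Proposition~\ref{prop:mono}, $\D$ is $[0,1]$-monotone for some vector $w$. Let $\omega=\epsilon/20$ and $M=O((d/\omega)\log(1/\omega))$. Use (i) to find $p$ with $\E|p-\eta|\le\omega/(200M)$. Draw $M$ independent pairs $(x_i,x_i')$ of independent instances, and solve the linear program
\[
v^\top(x_i-x_i')\ge1\qquad\text{for all $i$ with }p(x_i)>p(x_i')+2\omega .
\]
By Markov's inequality, with probability $0.99$ all $2M$ instances have $|p-\eta|\le\omega$. Every constrained pair then has $\eta(x_i)>\eta(x_i')$, so a multiple of $w$ is feasible. By the VC bound for consistent halfspaces, with probability $0.99$ every feasible $v$ satisfies
\[
\P\big(p(x)>p(x')+2\omega,\ v^\top x\le v^\top x'\big)\le\omega .
\]

Let $f(x)=v^\top x$ and $\chi=\1(f(x)>f(x'))+\frac12\1(f(x)=f(x'))$. The full AUC of $f$ is $4\E[\eta(x)(1-\eta(x'))\chi]$. Symmetrizing in $x$ and $x'$ gives
\[
\int_0^1(R_Q-\ROC_f)=4\,\E\big[(\eta(x)-\eta(x'))_+(1-\chi)\big]\le4\big(2\omega+\omega+2\,\E|p-\eta|\big)\le\epsilon .
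\]
The integrand on the left is nonnegative, so the bound holds for the integral over any range. To raise the success probability to $1-\tau$, repeat $O(\log(1/\tau))$ times with accuracy $\epsilon/2$, and keep the function with the best AUC on a validation sample.
\end{proof}

Part (i) also covers ordinal labels for which each $\P(y\ge j\mid x)$ is nondecreasing in a linear score. One applies it to each indicator $\1(y\ge j)$.

\section{Learning for a General Range $[\alpha,\beta]$}\label{sec:general}
\subsection{The Pooled Value}
Fix a range and a law $Q$ on $[0,1]$ with mean $1/2$. Let $a\le b$ be the levels in \eqref{eq:levels}. Consider any decomposition into nonnegative measures
\[
Q=Q_0+Q_++Q_-,\qquad\int(t-b)\,dQ_+(t)\ge0,\qquad\int(a-t)\,dQ_-(t)\ge0 .
\]
Replace each of $Q_+$ and $Q_-$ by an atom of the same mass, placed at its mean. We call the resulting law $Q'$ a \emph{pooling} of $Q$. The \emph{pooled value} is
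\[
\POOL(Q)=\inf\{\OPT(Q'):\ Q'\text{ is a pooling of }Q\}.
\]

\begin{prop}\label{prop:pool}
\begin{enumerate}
\item[(i)] $\OPT(Q)-\Delta_+-\Delta_-\le\POOL(Q)\le\OPT(Q)$, where
\[
\Delta_+=\frac{2\,\E(\eta-b)_+}{1-b}\quad(\text{zero if }b=1),\qquad\Delta_-=\frac{2\,\E(a-\eta)_+}{1-a}.
\]
In particular, $\POOL=\OPT$ for the range $[0,1]$.
\item[(ii)] For every other range, $\POOL(Q)<\OPT(Q)$ whenever $Q$ has no atoms and has support $[0,1]$.
\item[(iii)] For every other range, some $Q$ has $\POOL(Q)=(\alpha+\beta)/2<\OPT(Q)$. If $\alpha>0$, one can take $\OPT(Q)=1$.
\end{enumerate}
\end{prop}
The proof is in Appendix~\ref{app:pool}. The value $(\alpha+\beta)/2$ is that of random guessing. For a smooth optimal curve, $\Delta_+$ is the height at FPR $0$ of the tangent at $\alpha$. Likewise, $\Delta_-$ is the amount by which the tangent at $\beta$ exceeds $1$ at FPR $1$.

\subsection{Attaining the Pooled Value}
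\begin{lemma}\label{lem:roc}
Let $Q'$ be a law on $[0,1]$ with mean $1/2$. Suppose $p:\R^d\to[0,1]$ satisfies $\E|p-\E[y\mid p]|\le\omega$ and
\[
\E(p-c)_+\ge\int(t-c)_+\,dQ'(t)-\omega\qquad\text{for all }c\in[0,1].
\]
Then $\ROC_p(u)\ge R_{Q'}(u)-16\omega/u$ for all $u\in(0,1]$, and $\pAUC_p(\alpha,\beta)\ge\OPT(Q')-8\sqrt\omega/(\beta-\alpha)$.
\end{lemma}
\begin{proof}
We may assume $u>16\omega$. Let $\varphi$ be a threshold test of $p$ that attains $\ROC_p(u)$, with threshold $c\in[0,1]$. Then $u=2\E[(1-y)\varphi]\le2(1-c)+2\omega$, so $1-c\ge u/4$. Applying \eqref{eq:np} first to $\D$ and then to $Q'$,
\[
(1-c)\ROC_p(u)-cu\ge2\E(p-c)_+-2\omega\ge2\!\int(t-c)_+\,dQ'-4\omega\ge(1-c)R_{Q'}(u)-cu-4\omega .
\]
This gives the first claim. For the second, integrate $\min\{1,16\omega/u\}\le4\sqrt{\omega/u}$.
\end{proof}
Taking $p=\eta$ shows that $\OPT$ is continuous in the Wasserstein distance $W_1$.

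\begin{theorem}\label{thm:upper}
Suppose the problem is well specified on $[\alpha,\beta]$. Using $\poly(d,1/\epsilon,1/(\beta-\alpha),\log(1/\tau))$ examples and time, Algorithm~\ref{alg:main} returns a scoring function $p$ that, with probability at least $1-\tau$, satisfies
\[
\pAUC_p(\alpha,\beta)\ge\POOL(Q)-\epsilon .
\]
\end{theorem}
\begin{proof}
Take $\delta=\epsilon^2(\beta-\alpha)^2/448$. By Proposition~\ref{prop:mono}, Theorem~\ref{thm:partition} applies. For each cell $C$ let $Q_C(\cdot)=\P(x\in C,\ \eta(x)\in\cdot)$, so that $Q=\sum_CQ_C$. We distribute each $Q_C$ among $Q_0$, $Q_+$ and $Q_-$. Let $Q_C'$ be $Q_C$ with the part sent to $Q_+$ or $Q_-$ replaced by an atom at its mean. Use the first case that applies.
\begin{enumerate}
\item If $\mu_C\ge b$, send $Q_C$ to $Q_+$. Otherwise, if $\mu_C\le a$, send it to $Q_-$. Then $Q_C'$ is an atom at $\mu_C$.
\item If $b-\delta<\mu_C<b$, send to $Q_0$ the fraction of $Q_C|_{[0,b)}$ that leaves a remainder with $\int(t-b)=0$. Send the remainder to $Q_+$. Then $Q'_C$ is supported on $[0,b]$, and $b<\mu_C+\delta$.
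\item If $a<\mu_C<a+\delta$, proceed symmetrically with $Q_C|_{(a,1]}$ and $Q_-$. Then $Q_C'$ has mean $\mu_C$ and is supported on $[a,1]$, where $(t-c)_+\le(a-c)_++(t-a)$.
\item Otherwise, send $Q_C$ to $Q_0$.
\end{enumerate}
In each case, for every $c$,
\[
\int(t-c)_+\,dQ'_C\le\D(C)\big[(\mu_C-c)_++\epsilon_C\big],
\]
where $\epsilon_C=\delta$ in the first three cases and $\epsilon_C=\E[|\eta-\mu_C|\mid x\in C]$ in the last. Thus $\epsilon_C\le4\delta$ unless $C$ is impure, and $\sum_C\D(C)\epsilon_C\le6\delta$.

The decomposition defines a pooling $Q'$, obtained from $\sum_CQ'_C$ by merging atoms. By Jensen's inequality,
\[
\int(t-c)_+\,dQ'\le\E(\mu_\C-c)_++6\delta\le\E(p-c)_++7\delta .
\]
Since $p$ is constant on cells, $\E|p-\E[y\mid p]|\le\E|p-\mu_\C|\le\delta$. Lemma~\ref{lem:roc} with $\omega=7\delta$ completes the proof.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}
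We use the following form of the subexponential hardness of Learning With Errors (LWE). It is derived from the usual subexponential LWE assumption in \cite{DKMR}.

\begin{assumption}\label{ass:lwe}
Let $s$ be uniform on $\{\pm1\}^N$. Consider independent samples $(r,h)$ with $r$ uniform on $[0,1)^N$. In the \emph{planted} case, $h=s^\top r+e \bmod 1$, where $e$ is a centered Gaussian with standard deviation $1/N$. In the \emph{null} case, $h$ is uniform on $[0,1)$ and independent of $r$. For every constant $\theta<1$, no algorithm running in time $2^{N^\theta}$ distinguishes the two cases with constant advantage.
\end{assumption}

\begin{theorem}\label{thm:lower}
Fix a range $[\alpha,\beta]$, a law $Q$ on $[0,1]$ with mean $1/2$, and $\epsilon>0$. Consider all problems that are well specified on $[\alpha,\beta]$ and in which the law of $\eta$ is within $W_1$-distance $\epsilon$ of $Q$. Under Assumption~\ref{ass:lwe}, no polynomial-time algorithm achieves
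\[
\pAUC_f(\alpha,\beta)\ge\POOL(Q)+\epsilon
\]
with probability $2/3$ on all these problems. This holds even if its output $f$ need not be linear.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Within each pool, the class probability oscillates rapidly along a secret direction, so the labels look independent of the instances. Far from the origin, the oscillation dies out and the class probability approaches the mean of the pool. That mean lies outside $[a,b]$, so a polynomial of moderate degree can track the class probability wherever it matters.

Together with Proposition~\ref{prop:pool} and the continuity of $\OPT$, Theorems~\ref{thm:full} and~\ref{thm:lower} give a dichotomy. Under Assumption~\ref{ass:lwe}, the optimal partial AUC can be approached in polynomial time on all well-specified problems if and only if $[\alpha,\beta]=[0,1]$.

\section{Conclusion and Open Questions}
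When a linear scoring function is optimal on a range of false positive rates, polynomial time attains the pooled value, and under LWE it can guarantee no more. On the full range this value is the optimum, and a linear function attaining it can be found under every distribution.

Several questions remain. First, our polynomial has large degree and we have run no experiments, so a practical version is still needed. Second, for a proper subrange our scoring function is piecewise constant. We do not know whether a linear function attaining the pooled value can be found efficiently. Third, Theorem~\ref{thm:lower} rules out only polynomial time. Whether quasi-polynomial time suffices to reach the optimum at fixed accuracy is open.

\appendix
\section{Proofs}
\subsection{Proof of Proposition~\ref{prop:pool}}\label{app:pool}
By \eqref{eq:np}, for $0<u<1$,
\begin{equation}\label{eq:dual}
R_Q(u)=\min_{0\le c<1}\frac{cu+2\int(t-c)_+\,dQ}{1-c},
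\end{equation}
and the minimum is attained at the threshold of the optimal test. Replacing a measure $P$ by an atom at its mean lowers $\int(t-c)_+\,dP$ by
\[
\Lambda_P(c)=\min\Big\{\int(t-c)_+\,dP,\ \int(c-t)_+\,dP\Big\}.
\]
For $t\in[0,1]$, the ratio $(t-c)_+/(1-c)$ is nonincreasing in $c$, and $(c-t)_+/(1-c)$ is nondecreasing in $c$. So for all $c,c_0\in[0,1)$,
\[
\frac{\Lambda_P(c)}{1-c}\le\frac1{1-c_0}\max\Big\{\int(t-c_0)_+\,dP,\ \int(c_0-t)_+\,dP\Big\}.
\]

(i) For $P=Q_+$ and $c_0=b<1$, the first term of the maximum is the larger, so the right side is at most $\Delta_+/2$. If $b=1$, then $Q_+$ is concentrated at $1$ and pooling it changes nothing. For $P=Q_-$ and $c_0=a$, the second term is the larger, so the right side is at most $\Delta_-/2$. By \eqref{eq:dual}, $R_{Q'}\ge R_Q-\Delta_+-\Delta_-$ for every pooling $Q'$. The upper bound holds because $Q$ is a pooling of itself.

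(ii) Here $u(c)$ decreases strictly and continuously from $1$ to $0$, so $a<b$. Let $c_0=(a+b)/2$. If $\alpha>0$, then $b<1$. Take $Q_-=0$, and let $Q_+$ be $Q|_{(b,1]}$ plus a small positive multiple of $Q|_{[0,c_0)}$. Then $\Lambda_{Q_+}(c)>0$ for $c\in(c_0,b)$. By \eqref{eq:dual}, $R_{Q'}(u(c))<R_Q(u(c))$ for these $c$, and the values $u(c)$ fill a subinterval of $[\alpha,\beta]$. The case $\beta<1$ is symmetric.

(iii) If $\alpha>0$, let $Q$ be uniform on $\{0,1\}$. Then $\OPT(Q)=1$ and $b=0$, so $Q_+=Q$ is allowed. If $\alpha=0$, choose $\beta'\in(\beta,1)$, and let $\D_+$ be $\D_-$ conditioned on an event of probability $\beta'$. Then $\OPT(Q)=\beta/(2\beta')$ and $a=1/(1+\beta')>1/2$, so $Q_-=Q$ is allowed. In both cases the pooling is an atom at $1/2$. Its curve is the diagonal, and no optimal curve lies below the diagonal. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
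Constants in this proof may depend on $Q$, $\epsilon$, the range and the learner, but not on $N$.

\textbf{Choosing the pools.} Choose a decomposition $Q=Q_0+Q_++Q_-$ whose pooling has $\OPT(Q')<\POOL(Q)+\epsilon/2$. We may assume that $Q_+$ is zero or has mean $c_+>b$. Indeed, suppose its mean is exactly $b$. If it is concentrated at $b$, move it into $Q_0$. Otherwise move a little of its mass below $b$ into $Q_0$, and use the continuity of $\OPT$. Likewise, assume that $Q_-$ is zero or has mean $c_-<a$.

If $Q_+\ne0$, pick $b'\in(b,c_+)$; otherwise put $b'=1$. If $Q_-\ne0$, pick $a'\in(c_-,a)$; otherwise put $a'=0$. By \eqref{eq:levels}, a problem in which $\eta$ has law $Q$ satisfies
\begin{equation}\label{eq:slack}
\D_-(\eta\ge b')<\alpha\quad\text{if }Q_+\ne0,\qquad\qquad\D_-(\eta>a')>\beta\quad\text{if }Q_-\ne0 .
\end{equation}
The first inequality concerns a closed set and the second an open set. So both persist for all laws sufficiently close to $Q$ in $W_1$.

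\textbf{Hiding one pool.} Let $P$ be a nonzero pool, normalized to mass one, with mean $c$. Fix a small constant $\xi>0$. A Fej\'er mean of the quantile function of $P$ gives a trigonometric polynomial
\[
G(t)=\sum_{|j|\le J}G_je^{2\pi ijt}
\]
with values in $[0,1]$ and $G_0=c$, that is within $\xi$ of the quantile function in $L^1[0,1]$. Choose $\rho\in(0,1]$ with $\rho\|G'\|_\infty\le\xi$, and put $\Omega=\sqrt{N\ln N}$.

Given an LWE sample $(r,h)$, draw $U$ uniformly from $[0,1]$ and set $\omega=(\Omega+\rho U)/\sqrt N$. For a standard Gaussian vector $X\in\R^N$, the density of $\omega X\bmod1$ is
\[
\psi(r)=\prod_{l=1}^N\sum_{j\in\mathbb Z}e^{-2\pi^2\omega^2j^2}e^{2\pi ijr_l}.
\]
This is at most $2$, since $\omega^2\ge\ln N$. Accept the sample with probability $\psi(r)/2$. If it is accepted, draw $X$ from the standard Gaussian law conditioned on $\omega X\equiv r \pmod 1$, and let $y=1$ with probability $G(h)$ and $y=0$ otherwise.

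The acceptance probability is $1/2$ for every $U$. So the resulting $X$ is standard Gaussian and independent of $U$. In the null case, $y$ is independent of $X$ and has mean $c$. In the planted case, put $z=s^\top X/\sqrt N$, which is standard Gaussian. Since $s$ has integer entries, $h\equiv(\Omega+\rho U)z+e\pmod1$. Hence $\E[y\mid X]=g(z)$, where
\[
g(z)=\E_{U,e}\,G\big((\Omega+\rho U)z+e\big)=\sum_{|j|\le J}G_j\,e^{-2\pi^2j^2/N^2}\,\E_U\,e^{2\pi ij(\Omega+\rho U)z}.
\]
We use three properties of $g$.
\begin{enumerate}
\item[(a)] We have $|g(z)-G(\Omega z)|\le\xi|z|+\|G'\|_\infty/N$, and $\Omega z\bmod1$ tends to the uniform law. So for large $N$, the law of $g(z)$ is within $3\xi$ of $P$ in $W_1$. Also $\E g(z)\to c$, since each term with $j\ne0$ has expectation at most $e^{-2\pi^2\Omega^2}$ in modulus.
\item[(b)] Averaging over $U$ gives $|g(z)-c|\le J/(\rho|z|)$. So there is a constant $T$ such that, for $|z|>T$, we have $g(z)>b'$ for the upper pool and $g(z)<a'$ for the lower pool.
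\item[(c)] The $k$th derivative of $g$ is bounded on $\R$ by $M_k=(2J+1)(2\pi J(\Omega+1))^k$.
\end{enumerate}

\textbf{A polynomial that tracks $g$.} Fix $\theta\in(1/2,1)$, to be chosen below, and let $k=2\lceil N^\theta\rceil$. Let $q$ be the Taylor polynomial of $g$ of degree $k-1$ at zero, plus $M_kz^k/k!$ for the upper pool, or minus this term for the lower pool. By (c), $q\ge g$ everywhere in the first case and $q\le g$ everywhere in the second. Define
\[
\tilde g(z)=[q(z)]_0^1\quad\text{if }|z|\le T,\qquad\qquad\tilde g(z)=g(z)\quad\text{otherwise}.
\]
By (b) and (c), for all $z$,
\begin{equation}\label{eq:track}
[\tilde g(z)]_{a'}^{b'}=[q(z)]_{a'}^{b'},\qquad|\tilde g(z)-g(z)|\le\zeta:=\frac{2M_kT^k}{k!}\le N^{-(\theta-1/2-o(1))k}.
\end{equation}

\textbf{The hard problem.} An instance has three blocks of coordinates. One block is chosen, with probabilities equal to the masses of $Q_0$, $Q_+$ and $Q_-$, and the other two are set to zero. The block of $Q_0$ holds a single number $t$ drawn from the normalized $Q_0$, and the label has mean $t$. The block of a pool holds all monomials of degree at most $k$ in a standard Gaussian vector $X$, and the label has mean $\tilde g(z)$, where $\tilde g$ is the function built for that pool. The dimension is
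\[
d=1+2\binom{N+k}{k}\le N^{(1-\theta+o(1))k}.
\]
Let $\tilde\eta$ be the regression function of this distribution, and let $\D_\pm$ be its class-conditional laws. By (a) and \eqref{eq:track}, the law of $\tilde\eta$ is within $4\xi$ of $Q$, and the label has mean $1/2+o(1)$. Balancing the classes therefore changes $\tilde\eta$ only by a strictly increasing map that tends uniformly to the identity. For small $\xi$ and large $N$, the problem is thus within $\epsilon$ of $Q$, and \eqref{eq:slack} holds with $\tilde\eta$ in place of $\eta$.

\textbf{The problem is well specified.} The function $f$ that equals $t$ on the first block and $q(z)$ on the block of each pool is linear in the instance. By \eqref{eq:track}, $[f]_{a'}^{b'}=[\tilde\eta]_{a'}^{b'}$. For $u\in(\alpha,\beta)$, an optimal test at FPR $u$ thresholds $\tilde\eta$ at some $c_u\in[0,1)$ with
\[
\D_-(\tilde\eta>c_u)\le u\le\D_-(\tilde\eta\ge c_u).
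\]
By \eqref{eq:slack}, $c_u<b'$, and $c_u>a'$ if $Q_-\ne0$. If $Q_-=0$, then $a'=0$ and $f\ge0$ everywhere. In either case, $f-c_u$ and $\tilde\eta-c_u$ have the same sign at every instance. So the optimal test is a threshold test of $f$, and $f$ has the optimal partial AUC.

\textbf{The distinguisher.} Suppose a learner as in the theorem exists, and that it and its output run in time $d^C$. Choose $\theta<1$ with $\theta-1/2>C(1-\theta)$, so that $d^C\zeta\to0$ for both pools. Generate $O(d^C)$ examples as in the hard problem, except that the pairs $(X,y)$ for the pools are produced from the LWE samples. Sort the examples by label and run the learner for at most $d^C$ steps. Estimate the partial AUC of its output to within $\epsilon/4$ on further examples. By the Dvoretzky--Kiefer--Wolfowitz inequality, a constant number suffices with probability $0.99$. Answer ``planted'' if the estimate is at least $\POOL(Q)+3\epsilon/4$, and ``null'' otherwise or if a time limit is exceeded.

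In the planted case, the examples are within total variation distance $O(d^C\zeta)=o(1)$ of examples from the hard problem. So the answer is ``planted'' with probability at least $0.6$. In the null case, the regression function is constant on each pool, and its law is $Q'$. Every scoring function then has partial AUC at most $\OPT(Q')<\POOL(Q)+\epsilon/2$, so the answer is ``planted'' with probability at most $0.01$.

To obtain rational instances, truncate $X$ to $[-N,N]^N$, round $X$ and $t$ to $N^2$ binary places, and define the hard problem by the same formulas in the rounded values. The identity $[f]_{a'}^{b'}=[\tilde\eta]_{a'}^{b'}$ remains exact. Conditional label means change by $2^{-\Omega(N^2)}$ on average, which is negligible, and coordinates have $\poly(N)$ bits.

The total time is $\poly(d)\le2^{N^{(1+\theta)/2}}$ for large $N$. This contradicts Assumption~\ref{ass:lwe}. \qed

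\end{document}
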